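# Exact selection of driving factors below the estimation threshold in a Gaussian partially functional autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how strong a group of exogenous covariates must be in order to be identified in the partially functional autoregressive (pFAR) model. Suppose that each of $m$ groups acts on the response through $q$ Fourier coefficients, at most $k$ of them nonzero. With $n$ curves and noise level $\sigma$, the threshold for the squared norm of a group is

$$\frac{\sigma^2}{n}\Big\{\log m+k\log\Big(1+\frac{\sqrt{q\log m}}{k}\Big)\Big\}.$$

A polynomial-time procedure attains it without any incoherence or irrepresentable condition. We assume a stable Gaussian model with well-conditioned, strictly exogenous covariates, innovations independent across frequencies, and a bounded signal-to-noise ratio at each frequency. The required sample size is linear in the number of active groups and in their size, and logarithmic in $m$ and the sieve dimension. For dense groups the threshold grows like $\sqrt q$, whereas the estimation error grows like $q$. We also give a model in which a true driver has strength of order $q$, yet no tuning of the sparse group LASSO selects it without selecting every irrelevant covariate.

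*Keywords:* Exact recovery; Functional time series; Group selection; Two-layer sparsity.

## 1 Introduction

Curves observed day after day are often accompanied by many scalar series. Daily gas flows, for example, come with prices, renewable generation and temperatures. Besides a forecast, the analyst wants to know which of these factors drive the curves.

Chen, Koch and Xu (2019) introduced the pFAR model for this purpose, extending the functional autoregression of Bosq (2000). They fitted it by the sparse group LASSO (Simon et al. 2013) and tuned the penalties on a validation period. Their theory bounds the estimation error and the number of selected coefficients, but does not say when the selected groups are the right ones. Their simulations show persistent over-selection, notably of an extra lag.

Selection guarantees for correlated designs are usually derived from estimation bounds. For $m$ groups of $q$ coefficients, Lounici et al. (2011) recover the active groups under a coherence condition when their squared norms are of order $\sigma^2(q+\log m)/n$. Obozinski et al. (2011) work under an irrepresentable condition. For two-layer sparsity, Cai et al. (2022) give optimal estimation rates, and Liu et al. (2025) obtain exact recovery when the individual coefficients are also large enough. Lim and Kolar (2026) give recent estimation bounds for jointly sparse responses.

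Much weaker groups can be found in the normal means model, which corresponds to an orthogonal design (Kolar et al. 2011; Butucea et al. 2023). There the relevant rates are those of signal detection (Baraud 2002; Collier et al. 2017; Liu et al. 2021). With correlated covariates, the other active groups must first be removed, and the error in estimating each of them can far exceed the signal being sought. Debiased group tests (Mitra and Zhang 2016; Bellec and Romon 2021) address this through information on the precision matrix or stronger sample size conditions. To our knowledge, exact selection at the detection rate has not been established under sparse eigenvalue conditions alone.

Our contribution has four parts. 1) We attain this rate in polynomial time in Gaussian group-sparse regression under sparse eigenvalue conditions. The result is an oracle inequality that also allows groups below the threshold. 2) We obtain the same guarantee in the pFAR model with unknown lag kernels, and select the autoregressive order as well. 3) We prove a matching lower bound. 4) We show that for dense groups the sparse group LASSO misses the threshold by a polynomial factor, however it is tuned.

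The procedure borrows the coding method of Besag (1974), cross-product statistics in the spirit of Chen and Qin (2010), and forward–backward search (Dai and Milenkovic 2009; Zhang 2011). The main new step is a contraction argument for the selected set in which the estimation error never appears.

Section 2 describes the model and the procedure. Section 3 states their properties. Section 4 treats the sparse group LASSO, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Selection in the pFAR model

### 2.1 The pFAR model

We observe $(Y_t,z_{t-1})$, $t=1,\dots,n$, from the stationary model

$$Y_t(\tau)=\sum_{i=1}^p\int_0^1\beta_i(\tau-u)Y_{t-i}(u)\,du+\sum_{\ell=1}^d\gamma_\ell(\tau)z_{t-1,\ell}+\varepsilon_t(\tau),\tag{1}$$

with periodic kernels $\beta_i$ and fixed $p\ge0$. The covariates are partitioned into $m\ge2$ known groups of at most $g$ members. Taking $g=1$ amounts to selecting individual covariates.

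### 2.2 Fourier expansion and coding

The sieve consists of the first $S$ trigonometric basis functions, with $S$ odd. Let $y_{t,f}$ hold the coefficients of $Y_t$ at frequency $f=0,\dots,(S-1)/2$. It has two entries, or one if $f=0$. Model (1) separates exactly into

$$y_{t,f}=\sum_{i=1}^pB_{i,f}\,y_{t-i,f}+G_fz_{t-1}+e_{t,f}.\tag{2}$$

The squared Frobenius norm of $B_{i,f}$ is the sum of the squared coefficients of $\beta_i$ at frequency $f$.

Let $\gamma^{(j)}$ collect the sieve coefficients of group $j$, of which there are at most $q=gS$. The active set is $\mathcal A=\{j:\gamma^{(j)}\neq0\}$. Let $\beta^{(i)}$ collect the sieve coefficients of $\beta_i$. The order $p_0$ is the largest $i$ with $\beta^{(i)}\ne0$, or zero if there is none.

Norms are Euclidean for vectors and spectral for matrices. Put $A_{0,f}=I$ and $A_{i,f}=-B_{i,f}$. For a constant $\kappa\ge1$ we assume:

- **C1.** The process $(z_t)$ is centered, stationary, Gaussian and independent of $(\varepsilon_t)$. Its spectral density, normalized to equal $I$ for standard white noise, has eigenvalues in $[1/\kappa,\kappa]$.
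- **C2.** The $e_{t,f}\sim N(0,\Sigma_f)$ are independent over $t$ and $f$, with $\kappa^{-1}\sigma_f^2I\preceq\Sigma_f\preceq\sigma_f^2I$ and $0<\sigma_f\le\sigma$.
- **C3.** The matrix $A_f(w)=\sum_iA_{i,f}w^i$ is invertible for $|w|\le1$. On $|w|=1$, it and its inverse have norm at most $\kappa$. Also $\|G_f\|\le\kappa\sigma_f$.

Least squares in (2) has a small bias, which can matter once summed over many frequencies. Conditioning removes it. Call the multiples of $p+1$ in $[p+1,n-p]$ *coding times*. Given the covariates and all responses at the other times, the responses at the coding times satisfy

$$y_{t,f}=\sum_{0<|h|\le p}F_{h,f}\,y_{t-h,f}+\sum_{i=0}^p\Lambda_f^{-1}A_{i,f}^\top\Sigma_f^{-1}G_f\,z_{t+i-1}+\xi_{t,f}.\tag{3}$$

Here $\Lambda_f=\sum_iA_{i,f}^\top\Sigma_f^{-1}A_{i,f}$, the $F_{h,f}$ are fixed matrices, and the $\xi_{t,f}\sim N(0,\Lambda_f^{-1})$ are independent. This is verified in Section A.3.

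Divide the coding times into a training period and a validation period of $N$ times each, discarding at most one. After stacking over $t$ and $f$, divide the responses by $\sigma$ and the regressors by $\sqrt N$. We obtain two regressions with fixed designs,

$$y=Xb+\xi,\qquad y'=X'b+\xi'.\tag{4}$$

In $b=(b_0,b_1,\dots,b_m)$, the block $b_0$ belongs to the neighboring responses and $b_j$ belongs to covariate group $j$.

### 2.3 Selection via agreement between periods

We describe the procedure for any pair of regressions (4) in which $b_1,\dots,b_m$ have length at most $q$. Given integers $k,s\ge1$, define

$$L=\log m,\qquad \psi=L+k\log\Big(1+\frac{\sqrt{qL}}k\Big),\qquad a^2=2\kappa\log\Big(1+\frac{qL}{k^2}\Big).$$

Let $\phi(x)=\operatorname{sign}(x)(|x|-a)_+$, applied coordinatewise.

For $T\subset\{1,\dots,m\}$, let $X_{[T]}$ contain the columns of block $0$ and of the groups in $T$. Let $\hat b(T)$ be the least squares fit of $y$ on these columns, extended by zeros. Set

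$$Z_j(T)=\begin{cases}\hat b_j(T),&j\in T,\\ X_j^\top\{y-X\hat b(T)\},&j\notin T.\end{cases}$$

Define $Z_j'(T)$ in the same way from the second regression. The *agreement score* of group $j$ is

$$Q_j(T)=\big\langle\phi(Z_j(T)),\phi(Z'_j(T))\big\rangle .$$

When $a=0$ and $j\notin T$, the score is half the rate at which the validation residual sum of squares falls along the direction proposed by the training data. This slope can be significant even when a full step would worsen the fit.

Fix a threshold $\eta$ and an integer $r$. Let $\operatorname{Top}(U;T)$ be the set of $j\in U$ with $Q_j(T)>\eta$, keeping only the $s$ largest scores if there are more. One *round* has two steps:

1. Repeat $r$ times: $T\leftarrow T\cup\operatorname{Top}(T^c;T)$.
2. Set $T\leftarrow\operatorname{Top}(T;T)$.

Starting from $T=\emptyset$, we perform $n_0$ rounds and return the result $\hat T$.

## 3 Theoretical Properties

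The first theorem concerns general regressions of the form (4).

**Theorem 3.1.** *For each $\kappa\ge1$ there are positive constants $r,K,\delta,C_0,C_1,C$ with the following property. In (4), let $\xi,\xi'$ be independent centered Gaussian vectors with covariances at most $I$. Suppose that at most $s$ of $b_1,\dots,b_m$ are nonzero. For every $|U|\le Ks$, suppose that $X_{[U]}^\top X_{[U]}$ and $X_{[U]}'^\top X'_{[U]}$ have eigenvalues in $[1/\kappa,\kappa]$ and differ by at most $\delta$ in norm.*

*Fix any set $\mathcal A^*\subset\{1,\dots,m\}$ of groups that each have at most $k$ nonzero coefficients and satisfy $\|b_j\|^2\ge C_1\psi$. Take $\eta=C_0\psi$ and $2^{n_0}\ge\sum_{j\ge1}\|b_j\|^2$. Then, with probability at least $1-m^{-5}$,*

$$\sum_{j\ge1,\ j\notin\hat T}\|b_j\|^2+\psi\,|\hat T\triangle\mathcal A^*|\le C\sum_{j\ge1,\ j\notin\mathcal A^*}\|b_j\|^2.\tag{5}$$

Selection is therefore exact when all active groups belong to $\mathcal A^*$. Otherwise, the number of errors is controlled by the total strength of the remaining groups.

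The theorem also covers a single regression $y=Xb+\xi$ with $\xi\sim N(0,I)$. Draw an independent $\zeta\sim N(0,I)$ and use the two samples $(y\pm\zeta)/\sqrt2$. They are independent and share their design, so only the sparse eigenvalue condition remains.

For the pFAR model we run the procedure with $(q,k)$ replaced by $((p+1)q,\,2(p+1)k)$, with $\kappa$ replaced by the constant $\kappa_0$ of Section A.3, and with $n_0=\lceil2\log(nS)\rceil$.

To select the order, fit (3) on $\hat T$ in both periods. For $h=1,\dots,p$, compute the agreement score of the two estimates of $\sqrt N(F_{h,f})_f$. Let $\hat p$ be the largest $h$ whose score exceeds $\eta$, or zero if there is none.

**Theorem 3.2.** *Assume C1–C3 and $|\mathcal A|\le s$, and define $\psi$ with $q=gS$. There are constants $C,C_2$, depending only on $(\kappa,p)$, such that the following holds when*

$$n\ge C\{s(g+\log m)+\log S\}.$$

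*Let $\mathcal A^*$ consist of the groups with at most $k$ nonzero sieve coefficients and $n\|\gamma^{(j)}\|^2\ge C_2\sigma^2\psi$. With probability at least $1-m^{-3}$:*

*(i) We have*

$$|\hat T\triangle\mathcal A^*|\le C\sum_{j\notin\mathcal A^*}\frac{n\|\gamma^{(j)}\|^2}{\sigma^2\psi}.$$

*In particular, $\hat T=\mathcal A$ if $\mathcal A^*=\mathcal A$.*

*(ii) Suppose $\mathcal A^*=\mathcal A$. If $p_0=0$, or if $\beta^{(p_0)}$ has at most $k$ nonzero entries and $n\|\beta^{(p_0)}\|^2\ge C_2\psi$, then $\hat p=p_0$.*

The procedure uses $O(\log(nS))$ least squares fits per frequency. It does not need the kernels, the individual noise variances or the covariance of the covariates. Knowledge of $k$ can be removed too.

**Corollary 3.3.** *Assume the conditions of Theorem 3.2, with larger constants, and $m\ge2+\log_2q$. There is a polynomial-time procedure that does not use $k$ and returns $\mathcal A$ with probability at least $1-m^{-2}$ whenever $\mathcal A^*=\mathcal A$ for some $k\le q$.*

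The threshold cannot be lowered by more than a constant factor.

**Theorem 3.4.** *Let all groups have $g$ members, $1\le k\le q$, and $n\ge C\{\log m+g\log(eS)\}$ for an absolute constant $C$. For every selector $\tilde T$ there is a model satisfying C1–C3 with exactly one active group $j$, which has $k$ nonzero coefficients and $n\|\gamma^{(j)}\|^2\ge\sigma^2\psi/12$, such that*

$$P(\tilde T=\{j\})\le m^{-1/4}+m^{-1}.$$

The threshold has two regimes:

$$\psi\asymp\begin{cases}L+k\log(eqL/k^2),&k\le\sqrt{qL},\\ L+\sqrt{qL},&k>\sqrt{qL}.\end{cases}$$

In the same units, the minimax squared error for estimating a $k$-sparse vector of length $q$ is of order $k\log(eq/k)$. When $k\gg\sqrt{qL}$, the drivers can thus be identified exactly although their squared effects are far smaller than this error.

## 4 Limits of the Sparse Group LASSO

We now show that the gap is present in the estimator itself. Take $p=0$ and $g=1$, so that $m=d$ and $q=S$. Let $y_t$ contain all sieve coefficients of $Y_t$. The sparse group LASSO minimizes

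$$\frac1{2n}\sum_t\Big\|y_t-\sum_j\gamma^{(j)}z_{t-1,j}\Big\|^2+\sum_j\big\{\lambda\|\gamma^{(j)}\|+\alpha\|\gamma^{(j)}\|_1\big\}.\tag{6}$$

Let the sieve coefficients of the innovations be independent standard normal variables. Let the covariates be independent standard Gaussian white noises, except that

$$z_{t,3}=\rho(z_{t,1}+z_{t,2})+\omega z_t^\circ,\qquad 2\rho^2+\omega^2=1,$$

where $z^\circ$ is one more such noise. With $\mathbf 1=(1,\dots,1)\in\mathbb R^S$, take

$$\gamma^{(1)}=-\gamma^{(2)}=\mathbf 1,\qquad\gamma^{(3)}=n^{-1/2}\mathbf 1,\qquad\gamma^{(j)}=0\quad(j\ge4).$$

**Theorem 4.1.** *There are absolute constants $\omega,c>0$ such that the following holds for fixed $d\ge4$ and odd $S\ge3$, as $n\to\infty$. With probability at least $1-S^{-1}-dSe^{-c\sqrt S}-o(1)$, simultaneously for all $\alpha,\lambda\ge0$, if the minimizer of (6) selects covariate 3, then it selects all the irrelevant covariates $4,\dots,d$.*

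The conclusion covers every data-driven tuning rule, including validation. It holds even though the irrelevant covariates are independent of the relevant ones.

The model satisfies C1–C3 with an absolute $\kappa$, and its weakest driver has $n\|\gamma^{(3)}\|^2=S$. For $S\ge C\log^2d$, this exceeds the threshold by a factor of order $\sqrt{S/\log d}$, and Theorem 3.2 gives exact selection.

## 5 Conclusion

Under C1–C3, unknown autoregressive dynamics and correlated covariates change the threshold for identifying the driving groups by at most a constant factor. A stepwise search based on agreement between two periods reaches this threshold. The sparse group LASSO can fail at polynomially stronger signals.

The tuning constants depend on $\kappa$ and $p$ and have not been calibrated numerically. The procedure also needs the upper bounds $s$ and $\sigma$. It selects the covariate groups and the autoregressive order, but not individual Fourier coefficients or gaps among the lower lags. Feedback from the curves to the covariates is not covered.

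## SUPPLEMENTARY MATERIAL

In Sections A.1 and A.2, the constants $c,C$ depend only on $\kappa$. In particular, they do not depend on $r,K,C_0,C_1$.

We use Gaussian concentration in the following form. If $\zeta$ is Gaussian with covariance at most $\kappa I$ and $F$ is 1-Lipschitz, then $P\{F(\zeta)-\mathbb EF(\zeta)>\sqrt{2\kappa x}\}\le e^{-x}$.

### A.1 The agreement score

**Lemma A.1.** *Let $w\ge1$. Let $Z,Z'$ be independent Gaussian vectors of the same length, at most $wq$, with means $\mu,\mu'$ and covariances at most $\kappa I$. Let $\mathcal I$ be a set of at most $wk$ coordinates. With probability at least $1-5m^{-10w}$,*

$$\tfrac12\|\mu_{\mathcal I}\|^2-\|\mu\|\|\mu-\mu'\|-\epsilon\le\langle\phi(Z),\phi(Z')\rangle\le\|\mu\|\|\mu'\|+\epsilon,$$

*where $\epsilon=C(\|\mu\|+\|\mu'\|)\sqrt{w\psi}+Cw\psi$.*

*Proof.* The definitions give

$$L\le\psi,\qquad ka^2\le4\kappa\psi,\qquad\min(k,\sqrt{qL})\le\psi/\log2.$$

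Write $Z=\mu+\zeta$ and $Z'=\mu'+\zeta'$. Put $h_i(x)=\mathbb E\phi(x+\zeta_i)$ and $\tilde h_i(x)=\mathbb E\phi(x+\zeta_i')$. These functions are odd, nondecreasing, 1-Lipschitz and within $a$ of the identity. Hence

$$h_i(x)\tilde h_i(x)\ge(|x|-a)_+^2\ge\max(0,\,x^2/2-a^2).$$

The expected score $\sum_ih_i(\mu_i)\tilde h_i(\mu_i')$ is therefore at most $\|\mu\|\|\mu'\|$, and at least

$$\tfrac12\|\mu_{\mathcal I}\|^2-wka^2-\|\mu\|\|\mu-\mu'\|.$$

It remains to bound the fluctuation. Shifting the normal density by $a$ gives $\mathbb E\phi(\zeta_i')^2\le\kappa e^{-a^2/(2\kappa)}$. Thus

$$\mathbb E\|\phi(\zeta')\|^2\le\frac{\kappa wq}{1+qL/k^2}\le\frac{Cw\psi^2}L.$$

Apply Gaussian concentration three times with $x=10wL$, the second time conditionally on $Z'$. Outside an event of probability $5e^{-x}$,

$$\begin{aligned}
\|\phi(Z')\|&\le\|\mu'\|+\|\phi(\zeta')\|\le\|\mu'\|+C\psi\sqrt{w/L},\\
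|\langle\phi(Z)-\mathbb E\phi(Z),\phi(Z')\rangle|&\le C\|\phi(Z')\|\sqrt{wL},\\
|\langle\mathbb E\phi(Z),\phi(Z')-\mathbb E\phi(Z')\rangle|&\le C\|\mu\|\sqrt{wL}.
\end{aligned}$$

Combining these bounds proves the lemma. ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal A=\{j\ge1:b_j\ne0\}$, and let $P_T$ be the projection onto the columns of $X_{[T]}$. Define

$$W=\|b_{\mathcal A\setminus\mathcal A^*}\|^2,\qquad H(T)=\|b_{\mathcal A\setminus T}\|^2,$$

$$R(T)=\|(I-P_T)Xb\|^2,\qquad D(T)=|T\triangle\mathcal A^*|.$$

We show that each round contracts $\Psi(T)=H(T)+\eta D(T)$, up to a multiple of $W$.

Take $K=r+2$ and $\delta\le1$. Call $(T,J)$ *admissible* if $|T\cup J\cup\mathcal A|\le Ks$ and either $J\subset T$ or $J\cap T=\emptyset$. All pairs used below are admissible, since each round starts with $|T|\le s$. Write $Q_J=\sum_{j\in J}Q_j(T)$. Let $\mu_J,\mu_J'$ be the means of the stacked vectors $Z_J(T),Z_J'(T)$ for fixed $T$. We omit the argument $T$ when it is clear.

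**Step 1: deterministic bounds.** Schur complements of the Gram matrices in the theorem also have eigenvalues in $[1/\kappa,\kappa]$. Hence

$$H/\kappa\le R\le\kappa H.\tag{7}$$

The covariances of $Z_J$ and $Z_J'$ are at most $\kappa I$.

Put $v=X_{\mathcal A\setminus T}b_{\mathcal A\setminus T}$. For $J\subset T$, the vector $\mu_J-b_J$ is a subvector of $(X_{[T]}^\top X_{[T]})^{-1}X_{[T]}^\top v$. Therefore

$$\|\mu_J-b_J\|\le\kappa\sqrt H\qquad(J\subset T).\tag{8}$$

For $J\cap T=\emptyset$, we have $\mu_J=X_J^\top(I-P_T)v$ and

$$R(T)-R(T\cup J)=\mu_J^\top\{X_J^\top(I-P_T)X_J\}^{-1}\mu_J.$$

Therefore

$$\|\mu_J\|^2\le\kappa\{R(T)-R(T\cup J)\}\le\kappa^2H\qquad(J\cap T=\emptyset).\tag{9}$$

In both cases, the matrix multiplying $b_{\mathcal A\setminus T}$ is built from blocks of the Gram matrix and one inverse, all of norm at most $\kappa$. Each changes by at most $C\delta$ between the two samples. So

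$$\|\mu_J-\mu_J'\|\le C\delta\sqrt H.\tag{10}$$

Finally, let $M=\mathcal A^*\setminus T$, and note that $H\le\|b_M\|^2+W$. We have

$$\langle\mu_M,b_M\rangle\ge\|b_M\|^2/\kappa-\kappa\|b_M\|\sqrt W.$$

If $\mathcal I$ is the support of $b_M$, the Cauchy–Schwarz inequality gives

$$\|(\mu_M)_{\mathcal I}\|^2\ge\|b_M\|^2/(2\kappa^2)-\kappa^2W.\tag{11}$$

**Step 2: a uniform event.** Apply Lemma A.1 to each admissible pair with $J\neq\emptyset$, using $w=|J|+D(T)$. Take $\mathcal I$ to be the support of $b_{J\cap\mathcal A^*}$.

A pair is determined by $J$ and $T\triangle\mathcal A^*$, so at most $(2m)^w$ pairs have a given $w$. The total failure probability is at most $\sum_{w\ge1}5(2m)^wm^{-10w}\le m^{-5}$.

We work on the complementary event. Combine Lemma A.1 with (8)–(11) and the arithmetic–geometric mean inequality. For sufficiently small $\delta$, this gives

$$Q_J\le C\{\|\mu_J\|^2+\delta^2H+(|J|+D)\psi\},\tag{12}$$

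$$Q_M\ge c\|b_M\|^2-C(W+D\psi),\tag{13}$$

$$Q_J\ge\tfrac18\|b_J\|^2-C\{H+(|J|+D)\psi\}\qquad(J\subset T\cap\mathcal A^*).\tag{14}$$

For (13) we used $|M|\le D$ and $\|\mu_M\|\|\mu_M-\mu_M'\|\le C\delta(\|b_M\|^2+W)$. The inequalities are trivial for empty sets. They hold simultaneously, so they apply to the sets chosen by the procedure.

**Step 3: the forward steps.** Let $J=\operatorname{Top}(T^c;T)$. It maximizes $Q_J-\eta|J|$ over subsets of $T^c$ of size at most $s$. Hence

$$Q_J-\eta|J|\ge\max\{0,\ Q_M-\eta|M|\}.$$

For large $C_0$, the term $C|J|\psi$ in (12) is at most $\eta|J|/2$. With (9), we obtain

$$|J|\le C(H+D\psi)/\eta,\tag{15}$$

and also

$$Q_M-\eta|M|\le C(\|\mu_J\|^2+\delta^2H+D\psi).$$

We have $\eta|M|\le(C_0/C_1)\|b_M\|^2$. If $C_1/C_0$ is large and $\delta$ is small, (13) then yields

$$\|\mu_J\|^2\ge cH-C(W+D\psi).$$

By (7) and (9), there is $c_1\in(0,1)$, depending only on $\kappa$, with

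$$R(T\cup J)\le(1-c_1)R(T)+C\{W+D(T)\psi\}.\tag{16}$$

Let $T=T_0\subset\dots\subset T_r=U$ be the forward steps of one round. Since $H(T_i)\le H(T)$, (15) gives, for $C_0\ge Cr$,

$$D(T_{i+1})\le(1+1/r)D(T_i)+CH(T)/\eta.$$

Thus $D(T_i)\le Cr\Psi(T)/\eta$ for all $i\le r$. Iterating (16) and using (7), we get

$$\Theta:=H(U)+W+\psi D(U)\le C\{(1-c_1)^r+r/C_0\}\Psi(T)+CW.\tag{17}$$

**Step 4: the backward step.** Put

$$T^+=\operatorname{Top}(U;U),\qquad F=T^+\setminus\mathcal A^*,\qquad J=(U\cap\mathcal A^*)\setminus T^+.$$

All scores in this step are computed at $U$. Since $|F|\le D(U)$ and $\|b_F\|^2\le W$, (8) and (12) give

$$\eta|F|\le Q_F\le C\Theta.$$

A member of $J$ was dropped either because its score was at most $\eta$, or because $s$ other groups were kept. If the latter happened at all, then $|T^+|=s\ge|\mathcal A^*|$, so $|J|\le|F|$. In that case no score in $J$ exceeds any score in $F$. In either case,

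$$Q_J\le\eta|J|+Q_F.$$

By (14), $\|b_J\|^2/8\le(\eta+C\psi)|J|+C\Theta$. For large $C_1/C_0$, the first term on the right is at most $\|b_J\|^2/16$. Hence $\|b_J\|^2\le C\Theta$.

Now $H(T^+)\le H(U)+\|b_J\|^2+W$ and $\eta|\mathcal A^*\setminus T^+|\le H(T^+)$. It follows that $\Psi(T^+)\le C\Theta$.

**Step 5: iteration.** Choose $r$, then $C_0$, then $C_1$ sufficiently large, with $\eta\ge\max(4,\psi)$. By (17),

$$\Psi(T^+)\le\tfrac12\Psi(T)+CW.$$

Since $\Psi(\emptyset)\le2\sum_{j\ge1}\|b_j\|^2$, after $n_0$ rounds we have $\Psi(\hat T)\le\eta/2+2CW$.

If $\hat T=\mathcal A^*$, the left side of (5) equals $W$. Otherwise $\Psi(\hat T)\ge\eta$, so $\Psi(\hat T)\le4CW$. This proves (5). ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

Constants may now depend on $p$ as well.

**The conditional regression.** Suppress $f$. Given $(z_t)$ and $y_1,\dots,y_p$, the density of $y_{p+1},\dots,y_n$ is proportional to

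$$\prod_{u=p+1}^n\exp\big(-\tfrac12e_u^\top\Sigma^{-1}e_u\big),\qquad e_u=\sum_{i=0}^pA_iy_{u-i}-Gz_{u-1}.$$

Each factor involves at most one coding time, so the coded responses are conditionally independent. The response $y_t$ appears in $e_t,\dots,e_{t+p}$. Completing the square gives (3), with

$$F_h=-\Lambda^{-1}\sum_iA_i^\top\Sigma^{-1}A_{i+h},$$

where $A_i=0$ outside $0\le i\le p$. Different frequencies remain independent by C1 and C2.

We have $\Lambda^{-1}\preceq\Sigma\preceq\sigma_f^2I$, so the noise in (4) has covariance at most $I$. By C3, $\|A_i\|\le\kappa$. Thus the matrices $\Lambda^{-1}A_i^\top\Sigma^{-1}$ are bounded, and the one with $i=0$ has a bounded inverse. Consequently

$$\|b_j\|^2\asymp n\|\gamma^{(j)}\|^2/\sigma^2,\qquad\sum_{j\ge1}\|b_j\|^2\le CnS\le2^{n_0}.\tag{18}$$

Each $b_j$ has length at most $(p+1)q$. If $\gamma^{(j)}$ has at most $k$ nonzero entries, then $b_j$ has at most $2(p+1)k$. These replacements change $\psi$ by a bounded factor.

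**The design.** For the analysis, divide the neighboring responses at frequency $f$ by $\sigma_f$. This leaves every $Z_j(T)$ unchanged.

The process $(y_{t,f}/\sigma_f,z_t)$ is obtained from $(e_{t,f}/\sigma_f,z_t)$ by a block triangular filter. By C3, its transfer function and the inverse are bounded. The spectral density of this process therefore has eigenvalues in $[c,C]$. So does the covariance of the regressor vector $x_{t,f}$ in (3).

For a fixed unit vector $v$, the Gaussian vector $(v^\top x_{t,f})_t$ over one period has covariance at most $CI$. Diagonalize this covariance and apply Bernstein's inequality. For $0<\epsilon\le1$,

$$P\Big\{\Big|N^{-1}\sum_t(v^\top x_{t,f})^2-\mathbb E(v^\top x_{t,f})^2\Big|>\epsilon\Big\}\le2e^{-cN\epsilon^2}.$$

Take a union bound over the periods, the frequencies, the at most $(m+1)^{Ks}$ sets of groups, and $1/4$-nets of size at most $9^{4p+(p+1)gKs}$. Under the sample size condition, with probability at least $1-m^{-5}$, all the restricted Gram matrices are within any prescribed small constant of their expectations. These expectations are the same in both periods.

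The Gram matrices in (4) are block diagonal with these blocks. Choose $\kappa_0$ so that $[c,C]\subset[2/\kappa_0,\kappa_0/2]$. The conditions of Theorem 3.1 then hold with $\kappa_0$. Applying that theorem conditionally and using (18) proves (i).

**The order.** On $\{\hat T=\mathcal A\}$, the final fits coincide with the fits on the fixed set $\mathcal A$. Conditionally on the design, the latter give independent unbiased Gaussian estimates of $\mu_h=\sqrt N(F_{h,f})_f$. Their covariances are at most $\kappa_0I$, as is seen by dividing both the response and its neighbors by $\sigma_f$. Their length is at most $2S\le(p+1)q$.

For $h>p_0$, $\mu_h=0$. If $p_0\ge1$, then $F_{p_0}=\Lambda^{-1}\Sigma^{-1}B_{p_0}$. Hence $\mu_{p_0}$ has at most $4k\le2(p+1)k$ nonzero entries, and $\|\mu_{p_0}\|^2\ge cn\|\beta^{(p_0)}\|^2$.

Apply Lemma A.1 with $w=p$. The scores for $h>p_0$ are at most $C\psi$, and the score for $p_0$ is at least $\|\mu_{p_0}\|^2/4-C\psi$. For large $C_0$ and then large $C_2$, we get $\hat p=p_0$. The total failure probability is at most $2m^{-5}+5pm^{-10p}\le m^{-3}$. ∎

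**Proof of Corollary 3.3.** Use four periods. On the first two, compute $\hat T_l$ for each $l\in\mathcal K=\{1,2,4,\dots,2^{\lceil\log_2q\rceil}\}$, with $l$ in place of $k$. Some $l^*\in\mathcal K$ lies in $[k,2k)$, and its value of $\psi$ is at most twice that of $k$. So $\hat T_{l^*}=\mathcal A$ with probability at least $1-m^{-3}$, on an event that includes the design bounds for all four periods.

For a set $U$, let $V(U)$ contain those $j\in U$ whose score $Q_j(U)$ on the last two periods exceeds its threshold for at least one sparsity level in $\mathcal K$. Return any $\hat T_l$ such that $V(\hat T_l\cup\hat T_{l'})=\hat T_l$ for all $l'$, or the empty set if there is none.

Condition on the design and the first two periods. For $U=\mathcal A\cup\hat T_l$ and $j\in U$, both $Z_j(U)$ and $Z_j'(U)$ have mean $b_j$. Apply Lemma A.1 with $w=1$ to these at most $m|\mathcal K|^2\le m^3$ scores. It gives $V(U)=\mathcal A$ for all such $U$, except with probability $5m^{-7}$.

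Thus $\hat T_{l^*}$ passes every comparison, and any different candidate fails its comparison with $\hat T_{l^*}$. Finally, $m^{-3}+5m^{-7}\le m^{-2}$. ∎

### A.4 Proof of Theorem 3.4

We use the second-moment calculation for sparse detection (Baraud 2002). Take zero kernels, $\Sigma_f=\sigma^2I$ and independent standard normal covariates. Outside the sieve, take no signal and independent noise of a fixed law.

Choose $j$ uniformly and set $\gamma^{(j)}=\sigma\theta/\sqrt n$. Here $\theta$ has a uniformly random support of size $k$ and independent symmetric entries $\pm h$ on it, where

$$4h^2=\max\{\log(1+x),\ L/(2k)\},\qquad x=\sqrt{qL}/k.$$

Then $\|\theta\|^2=kh^2\ge\psi/12$. Moreover,

$$n\|G_f\|^2/\sigma^2\le\min(k,2g)h^2\le C\{L+g\log(eS)\},$$

so C3 holds.

With probability at least $1-1/m$, the Gram matrix of the covariates within every group is at most $4nI$. Condition on such covariates. Let $P_j$ be the law of the responses when group $j$ is active, averaged over $\theta$. Let $P_0$ be their law with no signal.

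For each $j$, the responses can be generated from an $N(2\theta,I)$ vector by a randomization that does not depend on $\theta$. By data processing for the chi-square divergence,

$$\mathbb E_0\Big(\frac{dP_j}{dP_0}\Big)^2\le\mathbb E\,e^{4\langle\theta,\theta'\rangle},$$

where $\theta'$ is an independent copy of $\theta$.

If $4h^2=L/(2k)$, the right side is at most $e^{L/2}$. Otherwise $\cosh(4h^2)-1\le x^2/2$. The overlap of the two supports is hypergeometric, and its moment generating function is at most that of the corresponding binomial law. The right side is then at most

$$\Big[1+\frac kq\{\cosh(4h^2)-1\}\Big]^k\le e^{L/2}.$$

Two applications of the Cauchy–Schwarz inequality give

$$\frac1m\sum_jP_j(\tilde T=\{j\})\le\frac{m^{1/4}}m\sum_jP_0(\tilde T=\{j\})^{1/2}\le m^{-1/4}.$$

The average success probability is thus at most $m^{-1/4}+m^{-1}$. Some model in the support of the prior satisfies the same bound. ∎

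### A.5 Proof of Theorem 4.1

Let $X$ be the $n\times d$ covariate matrix divided by $\sqrt n$. Let $b$ have rows $\sqrt n\,\gamma^{(j)}$, and rescale $\alpha,\lambda$ accordingly. Write $\Gamma=\operatorname{Cov}(z_t)$ and $\hat\Gamma=X^\top X=\Gamma+O_p(n^{-1/2})$. Let $\Xi$ be $X^\top$ times the noise matrix. Its columns converge in law to independent $N(0,\Gamma)$ vectors.

For the minimizer $\hat b$, put $\Delta=\hat b-b$ and $V=\Xi-\hat\Gamma\Delta$. The optimality conditions are

$$V_j\in\mathcal C:=\{u:\|\phi_\alpha(u)\|\le\lambda\},\qquad\langle V_j,\hat b_j\rangle=\lambda\|\hat b_j\|+\alpha\|\hat b_j\|_1,\tag{19}$$

where $\phi_\alpha$ is soft thresholding at $\alpha$. The right side of the equality is the support function of $\mathcal C$ at $\hat b_j$. All stochastic orders below are uniform in the tuning parameters considered.

**Step 1: tunings that select covariate 3 are bounded.** Comparison with the zero fit gives $\Delta=O_p(\sqrt n)$. Let $b^\circ$ be $b$ with its third row set to zero. Then $V=\Xi^\circ-\Gamma(\hat b-b^\circ)$, where

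$$\Xi^\circ=\Xi+\Gamma(b-b^\circ)-(\hat\Gamma-\Gamma)\Delta=O_p(1).$$

So $\hat b$ solves the penalized problem with Gram matrix $\Gamma$, signal $b^\circ$ and noise $\Xi^\circ$.

With zero noise, that problem has a solution of the form $(v,-v,0,\dots,0)$, whose third score vector is zero. Here $v$ is the proximal point of $b_1$ for the penalty. Strong convexity now gives $V_3=O_p(1)$. If $\hat b_3\ne0$, then (19) implies $\alpha+\lambda\le\|V_3\|=O_p(1)$.

**Step 2: the selection conditions.** Restrict attention to tunings with $\hat b_3\ne0$. Then $V=O_p(1)$, so $\Delta=O_p(1)$ and $V=\Xi-\Gamma\Delta+o_p(1)$.

Since $\hat b_1/\sqrt n\to\mathbf 1$ and $\hat b_2/\sqrt n\to-\mathbf 1$, their subgradients cancel: $V_1+V_2=o_p(1)$. Subtract $\rho$ times the first two score equations from the third. This gives

$$u:=V_3+\omega^2\hat b_3=\omega\zeta+\omega^2\mathbf 1+o_p(1),$$

where $\zeta=\{\Xi_3-\rho(\Xi_1+\Xi_2)\}/\omega$ is asymptotically standard normal.

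By (19), $\langle u,\hat b_3\rangle$ exceeds the support function of $\mathcal C$ at $\hat b_3$. So $\|\phi_\alpha(u)\|>\lambda$. If some $j\ge4$ is not selected, then $V_j=\Xi_j+o_p(1)$ and

$$\|\phi_\alpha(V_j)\|\le\lambda<\|\phi_\alpha(u)\|.\tag{20}$$

**Step 3: (20) fails for every $\alpha$.** Write $|v|_{(i)}$ for the $i$-th largest absolute entry of $v$, and put $l_i=\sqrt{\log(eS/i)}$. For a standard normal vector $v$, a union bound over subsets gives

$$P\{|v|_{(i)}\ge2l_i\text{ for some }i\}\le\sum_{i=1}^S(eS/i)^{-i}\le1/S.$$

Choose $c_0\in(0,1)$ so small that

$$P\{|N(0,1)|>c_0\sqrt{\log(e/x)}\}\ge\sqrt x\qquad(0<x\le2/3).$$

For $i\le(S+1)/2$, the number of absolute entries above $c_0l_i$ is binomial with mean at least $\sqrt{iS}\ge i\sqrt{3/2}$. Chernoff's inequality shows that $|v|_{(i)}>c_0l_i$ for all these $i$, except with probability $Se^{-c\sqrt S}$.

Apply the first bound to $\zeta$ and the second to each $\Xi_j$, $j\ge4$. Take $\omega=c_0/16$. With the probability stated in the theorem, every unselected $j\ge4$ satisfies

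$$|V_j|_{(i)}\ge c_0l_i/2=8\omega l_i\ge2|u|_{(i)}\qquad(i\le(S+1)/2).$$

The largest $(S+1)/2$ entries carry at least half of $\|\phi_\alpha(u)\|^2$, and $(2x-\alpha)_+\ge2(x-\alpha)_+$. Hence $\|\phi_\alpha(V_j)\|^2\ge2\|\phi_\alpha(u)\|^2$, which contradicts (20). So every $j\ge4$ is selected. ∎
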